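\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bB}{\overline{B}}
\newcommand{\bT}{\overline{T}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tg}{\widetilde{\gamma}}
\newcommand{\PP}{\mathsf{P}}

\begin{document}

\title{The Delay Distribution of Random Linear Coding for Unicast, with an Error Bounded Uniformly in Field Size, Bulk Size and Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Bernoulli packet stream that is sent over an erasure channel with success probability $q<1$, by random linear coding over bulks of at most $K$ packets. For an infinite field and instantaneous feedback, Ravanbakhsh, Barbero and Ytrehus expressed the mean delay through the unknown distribution of the bulk size. We estimate the whole delay distribution, for any field and any fixed acknowledgement delay $\tau$. It lies within Wasserstein distance $C(q,\tau)$ slots of an explicit law, with one constant for all fields, all $K$ and all stable arrival rates. For a finite field or $\tau>0$, this gives a bulk limit that minimizes the mean delay over $K\ge2$, up to a bounded term, as the arrival rate tends to $q$. For an infinite field and $\tau=0$, we correct a normalization in the earlier expression, evaluate it to within $(1-q)/(2q)$ slots, and prove that it increases strictly with $K$.
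\end{abstract}

\section{Introduction}
Consider a sender that collects randomly arriving packets and delivers them over a lossy link, coding together up to $K$ of those that are waiting. No packet of such a bulk is released before the whole bulk is decoded. Over a finite field, each bulk also wastes a few transmissions on linearly dependent combinations. Small bulks therefore cost capacity, while large bulks make packets wait for each other.

Ravanbakhsh, Barbero and Ytrehus \cite{RBY} studied this queue, following Shrader and Ephremides \cite{SE07}. Their main theorem concerns the mean delay over an infinite field, and it contains $K$ probabilities that must be found numerically. For finite fields they only indicate a lower bound. They leave the fluctuations of the delay and the effect of a round trip delay open.

\subsection{Contributions of this work}
Let $\lambda$ be the arrival rate and $q<1$ the success probability of the channel. Suppose that the sender waits $\tau\ge0$ slots for the acknowledgement of each bulk. Our main result, Theorem~\ref{th:main}, compares the delay of a packet with
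\[
\bigl(\Sigma+\Upsilon\min(\Sigma,K)\bigr)/\lambda .
\]
Here $\Upsilon$ is uniform on $[0,1]$, and the independent variable $\Sigma$ has an explicit density, of gamma type below $K$ and exponential above $K$. The Wasserstein distance between the two is at most a constant that depends only on $q$ and $\tau$, although the delay is unbounded as the queue approaches saturation. We do not compute the constant. We deduce estimates of the mean delay and of the probability of missing a deadline, and a nearly optimal $K$ in heavy traffic.

In the setting of \cite{RBY}, an infinite field and $\tau=0$, we obtain explicit constants. Theorem~\ref{th:inf} gives the mean delay in elementary terms to within $(1-q)/(2q)$ slots. Theorem~\ref{th:mono} shows that it increases strictly with $K$, which is asserted in \cite{RBY} but not proved there.

\subsection{Related work}
Related coded queues are treated in \cite{SE12,CS} for multicast, and numerically in \cite{LMS} for half-duplex links. For a fixed $K$, queues with bulk-size-dependent service can be solved exactly through the roots of a characteristic equation \cite{Gupta}, and their delay tails can be approximated from generating functions \cite{Claeys}. Root representations also give heavy-traffic asymptotics of the mean delay in pooled testing \cite{DvL}. The number of roots grows with $K$. Inoue \cite{Inoue} gives closed-form upper bounds on the mean delay for unlimited bulks with deterministic affine service times. We know of no earlier estimate of the delay distribution whose error is bounded uniformly in $K$ and in the load.

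For $K=\infty$ our law is a gamma variable times a uniform one. This form is known as a heavy-traffic limit for gated polling systems \cite{CPR,OvdM}. Our proof uses the generator form of Stein's method, which we take from Gurvich \cite{Gur} and from Braverman, Dai and Feng \cite{BDF}. The latter prove bounds that are uniform in the load for the Erlang models. Here the jumps of the queue length grow with $K$, small bulks have a different overhead from large ones, and later arrivals can prolong the delay of a packet.

\subsection{Outline}
Section~\ref{sec:bg} fixes the model and recalls what we need from earlier papers. Section~\ref{sec:new} treats first the infinite field and then the general case. Section~\ref{sec:end} discusses the results.

\section{Background}\label{sec:bg}
\subsection{Notation and model description}
The model of \cite{RBY,SE07} has the following parts. Arrivals, erasures and coding coefficients are independent.
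\begin{enumerate}
\item A \emph{source} produces a packet in each slot with probability $\lambda$. The packet joins an unlimited buffer and can be sent from the next slot on.
\item A \emph{channel} carries one packet per slot and delivers it with probability $q$. We assume $0<q<1$.
\item The \emph{protocol} RLC$(K,\F)$, with $1\le K<\infty$, forms a \emph{bulk} whenever the sender is free and holds packets. The bulk consists of the $K$ oldest packets, or of all packets if there are fewer. Random linear combinations are sent until the receiver can decode. A single packet is sent uncoded. For a bulk of size $k\ge2$, the coefficient vectors are uniform either on $\F^k$ or on $\F^k\setminus\{0\}$. Our results hold for both rules. For the infinite field $\F_\infty$, any $k$ receptions suffice.
\end{enumerate}

\subsubsection*{Extension to the model in \cite{RBY}}
After a bulk is decoded, its service lasts $\tau$ more slots while the acknowledgement travels. Here $\tau\ge0$ is a fixed integer, and $\tau=0$ is the original model. The \emph{delay} of a packet is the number of slots after its arrival slot, up to the end of the service of its bulk. We write $\D$ for a variable with the long-run distribution of the delay, and $D_{RLC}=E\D$.

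Let $Q=|\F|$. While $j$ dimensions of a bulk of size $k\ge2$ are missing, a reception raises the rank with probability $1/(1+u_{k,j})$, where
\[
u_{k,j}=\frac1{Q^j-1}\qquad\text{or}\qquad u_{k,j}=\frac{1-Q^{j-k}}{Q^j-1}
\]
under the two rules, respectively. Put $u_{1,1}=0$, and put all $u_{k,j}=0$ for $\F_\infty$. The service time $X_k$ is $\tau$ plus a sum of $k$ independent geometric variables with means $(1+u_{k,j})/q$. Write
\[
c_k=q\tau+\sum_{j=1}^k u_{k,j},\qquad x_k=EX_k=\frac{k+c_k}{q},\qquad x_k^{(2)}=E[X_k(X_k-1)],\qquad c=c_K .
\]
The \emph{saturation point} is $\mu=K/x_K$, and we always assume $0<\lambda<\mu$. Put
\[
\rho=\frac\lambda q,\qquad \eps=1-\rho,\qquad \eta=\eps K-\rho c>0,\qquad M=\frac K\eta=\frac1{1-\lambda/\mu},\qquad \kappa(x)=\min(x,K).
\]
Note that $\eps M\ge1$. Let $A_k$ be the number of arrivals during $X_k$, and put
\[
b_k=EA_k-k=\rho c_k-\eps k,\qquad v_k=\operatorname{Var}A_k=\lambda(1-\lambda)x_k+\lambda^2\operatorname{Var}X_k .
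\]
Thus $b_K=-\eta$. \emph{Unless we say otherwise, the constants in $O(\cdot)$ and $\asymp$ depend only on $q$ and $\tau$.}

\subsection{Prior work}
\subsubsection{Basic retransmission}
This is the case $K=1$, $\tau=0$. Its mean delay and mean waiting time are \cite{Taka}
\begin{equation}\label{eq:RE}
D_{RE}=\frac1q+W_{RE}=\frac{1-\lambda}{q\eps},\qquad W_{RE}=\frac{\rho(1-q)}{q\eps}.
\end{equation}
Let $r=\rho(1-q)/(1-\lambda)$. By the Pollaczek--Khinchine formula, the number of packets left by a departure has generating function $(1-\lambda+\lambda z)(1-r)/(1-rz)$. Hence the number $N\ge1$ of packets present at the start of a service satisfies
\begin{equation}\label{eq:N}
\Pr\{N>i\}=\rho r^i\quad(i\ge1),\qquad E[N-1]=\rho^2(1-q)/\eps=\lambda W_{RE}.
\end{equation}

\subsubsection{Random linear coding}
Let $S\ge1$ be the number of packets present when a bulk starts. The bulk has size $B=\kappa(S)$, and $Y=S-B$ packets stay behind. When it ends there are $T=Y+A_B$ packets, and the next bulk starts with $S'=\max(T,1)$. This chain is irreducible, its increments have uniformly exponential tails, and its drift is $-\eta$ above $K$. By the geometric drift criterion \cite{MT}, it has a stationary law with all moments finite. We work under this law, and write $B_k=\Pr\{B=k\}$, $\bB=EB$ and $P_0=\Pr\{T=0\}$. In \cite{SE07,RBY} these quantities are found numerically.

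For $\F_\infty$ and $\tau=0$, Lemma~3 of \cite{RBY} gives a coupling that we will use. If RLC and retransmission see the same arrivals and erasures, then at the start of each bulk the retransmission protocol also starts a service, with the same packets present. Theorem~1 of \cite{RBY} states that
\begin{equation}\label{eq:old}
D_{RLC}=W_{RE}+\frac1{2q}\sum_{k=1}^K B_k\,k(k+1).
\end{equation}

\section{New results}\label{sec:new}
A typical packet belongs to a bulk of size $k$ with probability $kB_k/\bB$. For this reason the sum in (\ref{eq:old}) has to be divided by $\bB$, and as printed the formula is too large for every $K\ge2$. We begin with the corrected identity and its counterpart for other fields, which follow from a standard moment calculation. The rest of the section eliminates the unknown $B_k$.

\begin{lemma}\label{le:mean}
For every field and every $\tau$,
\begin{equation}\label{eq:exact}
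D_{RLC}=\frac1{\bB}\sum_{k=1}^KB_k\left(kx_k+\frac{\lambda\mu\,x_k^{(2)}-k(k-1)}{2(\mu-\lambda)}\right).
\end{equation}
For $\F_\infty$ and $\tau=0$ this reads
\begin{equation}\label{eq:corr}
D_{RLC}=W_{RE}+\frac{E[B(B+1)]}{2q\bB}=D_{RE}+\frac{E[B(B-1)]}{2q\bB}.
\end{equation}
In all cases $D_{RLC}=O(M)$ and
\begin{equation}\label{eq:mom}
\eta\,EY+\eps\,EB^2=O(\bB).
\end{equation}
\end{lemma}
\begin{proof}
During a service of length $X$, each of the $S$ initial packets is delayed by $X$ slots, and a packet arriving in its $t$-th slot by $X-t$ slots. By the renewal reward theorem,
\begin{equation}\label{eq:rr}
\bB D_{RLC}=x_KEY+E\bigl[Bx_B+\tfrac\lambda2x_B^{(2)}\bigr].
\end{equation}
Since $S'(S'-1)=T(T-1)$, stationarity gives
\[
2\eta\,EY=E\bigl[\lambda^2x_B^{(2)}-B(B-1)\bigr].
\]
Substituting this in (\ref{eq:rr}), with $x_K/\eta=1/(\mu-\lambda)$, gives (\ref{eq:exact}). For (\ref{eq:corr}), put $\mu=q$, $x_k=k/q$ and $x_k^{(2)}=k(k+1-2q)/q^2$. In general $\lambda^2x_k^{(2)}=\rho^2k^2+O(k)$, so the last display gives (\ref{eq:mom}). Then (\ref{eq:rr}) is $O(K\,EY+EB^2)=O(M\bB)$.
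\end{proof}

\subsection{Coding in a field of infinite size}
In this subsection $\F=\F_\infty$ and $\tau=0$. By the coupling above, a bulk of size $k$ corresponds to $k$ steps of the retransmission chain $N'=\max(N-1+A_1,1)$, where $EA_1=\rho$.

\begin{theorem}\label{th:inf}
For $\F_\infty$, $\tau=0$, every $K$ and every $\lambda<q$,
\[
0\le D_{RLC}-\Bigl(D_{RE}+\frac\rho2\,W_{RE}\,(1-r^{K-1})\Bigr)\le\frac{\rho^2(1-q)}{2q}.
\]
\end{theorem}
\begin{proof}
Let $\phi(n)=\kappa(n)-1$ and $\psi(n)=\phi(n)-E[\phi(N')\mid N=n]$. As $\phi$ is concave and nondecreasing, Jensen's inequality gives $\psi(n)\ge0$ for $n\ge2$. Since $\phi(1)=0$, we have $\phi\psi\ge0$ everywhere.

Let $N_0=S,N_1,\dots,N_{B-1}$ be the states of the retransmission chain during a bulk. For bounded $f$ we have $\bB\,Ef(N)=E\sum_{i<B}f(N_i)$. Since $\phi(N_0)=B-1$,
\[
E[B(B-1)]-\bB\,E\phi(N)=E\sum_{i<B}\bigl(\phi(N_0)-\phi(N_i)\bigr)=E\sum_{i\le B-2}(B-1-i)\,\psi(N_i).
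\]
In the last sum $N_i\ge B-i\ge2$, so $\psi(N_i)\ge0$ and $B-1-i\le\phi(N_i)$. The expression therefore lies between $0$ and $\bB\,E[\phi(N)\psi(N)]$. By stationarity and (\ref{eq:N}),
\[
E[\phi(N)\psi(N)]=\tfrac12E\bigl(\phi(N')-\phi(N)\bigr)^2\le\tfrac12E(N'-N)^2=E[(N-1)(N-N')]=\eps E[N-1]=\rho^2(1-q).
\]
Finally $E\phi(N)=\rho\sum_{i=1}^{K-1}r^i=\lambda W_{RE}(1-r^{K-1})$. Now apply (\ref{eq:corr}).
\end{proof}

\begin{corollary}
For $\F_\infty$ and $\tau=0$ we have $D_{RLC}<\frac32D_{RE}$ for all $K$ and $\lambda<q$. No smaller constant will do.
\end{corollary}
\begin{proof}
The upper bound gives $D_{RLC}-D_{RE}<\frac12(W_{RE}+1/q)$. In the lower bound, let $K\to\infty$ and then $\lambda\to q$.
\end{proof}

The corresponding factor in \cite[Corollary~1]{RBY} is quadratic in $K$. Monotonicity in $K$ cannot be read off from (\ref{eq:corr}), because all the $B_k$ change with $K$. We prove it by a policy improvement argument.

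\begin{theorem}\label{th:mono}
For $\F_\infty$, $\tau=0$ and every $\lambda<q$, the mean delay $D_{RLC}$ is strictly increasing in $K$.
\end{theorem}
\begin{proof}
Start a bulk with $s$ packets present. Let $V(s)=V_K(s)$ be the expected sum of $\binom B2$ over the bulks served until the queue is empty. The expected number of packets served is $s/\eps$. Hence $0\le V(s)\le Ks/\eps$, and (\ref{eq:corr}) becomes $D_{RLC}=D_{RE}+\eps V_K(1)/q$.

Let $\PP$ be the transition operator of $s\mapsto s-1+A_1$, so that $V(s)=\binom{\kappa(s)}2+\PP^{\kappa(s)}V(s)$. For $0\le d\le\kappa(s)$ define
\[
H(d,s)=V(s)-\tbinom d2-\PP^dV(s).
\]
Take $s_0\ge1$ and $d_0=1$. Put $d_{n+1}=\kappa(s_n)-d_n$, and obtain $s_{n+1}$ from $s_n$ by $d_n$ steps of $\PP$. Since $s_{n+1}\ge s_n-d_n$, we have $0\le d_{n+1}\le\kappa(s_{n+1})$. Write $E_n$ for the expectation given $s_0,\dots,s_n$. Then
\[
H(d_n,s_n)+E_nH(d_{n+1},s_{n+1})=\tbinom{d_n+d_{n+1}}2-\tbinom{d_n}2-\tbinom{d_{n+1}}2=d_nd_{n+1}.
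\]
Only finitely many packets are served, so some $d_n$ is zero. From then on $d_m\in\{0,\kappa(s_m)\}$, and so $H(d_m,s_m)=0$. Each $s_m$ is at most the total number of packets served, which is integrable. By dominated convergence $EH(d_m,s_m)\to0$, and therefore
\[
H(1,s_0)=\sum_{n\ge0}(-1)^nE[d_nd_{n+1}].
\]
By Jensen's inequality $E_n\kappa(s_{n+1})\le\kappa(s_n)$, that is, $E_nd_{n+2}\le d_n$. As $d_{n+1}$ is determined by $s_0,\dots,s_n$, the numbers $E[d_nd_{n+1}]$ are nonincreasing. The sum is thus at most $d_0d_1$, which shows that
\[
V(s)-\PP V(s)\le K-1\qquad(s\ge1).
\]
For $s>K$ it follows that
\[
\tbinom{K+1}2+\PP^{K+1}V(s)=V(s)+K-\PP^K(V-\PP V)(s)\ge V(s)+1 .
\]
For $s\le K$ we have $\binom s2+\PP^sV(s)=V(s)$. Sum these relations over the bulks of a busy period of RLC$(K+1,\F_\infty)$, again using dominated convergence. We find that $V_{K+1}(1)-V_K(1)$ is at least the expected number of bulks of size $K+1$, which is positive.
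\end{proof}

\subsection{Coding over a finite field}
From now on $\tau$ and the field are arbitrary, and $\F_\infty$ is included. We compare $S$ with a diffusion that has drift $\rho c-\eps\kappa(x)$ and variance $2\beta\kappa(x)$. Its parameters are
\[
\beta=\frac{v_K}{2K},\qquad \alpha=\frac{\rho c}\beta,\qquad\theta=\frac\eps\beta,\qquad\zeta=\theta-\frac\alpha K=\frac1{\beta M}.
\]
Weighting its invariant measure by the bulk size leads to the probability density
\begin{equation}\label{eq:p}
p(x)\propto\begin{cases}x^\alpha e^{-\theta x},&0<x\le K,\\ K^\alpha e^{-\theta K}e^{-\zeta(x-K)},&x>K.\end{cases}
\end{equation}
Let $\Sigma$ have density $p$, and let $\Upsilon$ be independent of $\Sigma$ and uniform on $[0,1]$. Our estimate of the delay is
\begin{equation}\label{eq:hD}
\hD=\bigl(\Sigma+\Upsilon\kappa(\Sigma)\bigr)/\lambda .
\end{equation}
Let $\pi=\Pr\{\Sigma>K\}$. Then $E(\Sigma-K)_+=\pi/\zeta$. Integrating $(\kappa p)'=(1_{x<K}+\alpha-\theta\kappa)p$ gives $E\kappa(\Sigma)=(1+\alpha-\pi)/\theta$. Hence
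\begin{equation}\label{eq:EhD}
\lambda E\hD=\frac\pi\zeta+\frac{3(1+\alpha-\pi)}{2\theta}\le\frac32(\beta+\rho c)M .
\end{equation}

We first collect some properties of a single bulk. Put $d_k=\rho(c-c_k)$ and $c_\infty=q\tau+\sum_{j\ge1}1/(Q^j-1)$, where the sum is $0$ for $\F_\infty$.

\begin{lemma}\label{le:bulk}
\begin{enumerate}
\item[(a)] The sequence $c_k$ is nondecreasing, and $X_k$ is stochastically increasing in $k$. Also $c_\infty\le q\tau+2$ and $0\le c_\infty-c_k\le2(k+1)Q^{-k}$.
\item[(b)] We have $v_k=(\rho+\rho^2(1-2q))k+\nu_k$, with $0\le\nu_k\le4\rho c_k$ and $0\le\nu_K-\nu_k\le5d_k$ for $k\le K$. The third and fourth central moments of $A_k$ and of $X_k$ are $O(k)$ and $O(k^2)$, respectively.
\item[(c)] If $Z=\pm(A_k-EA_k)$ and $t\ge0$, then $E(Z-t)_+^3\le O(k)\,E(Z-t)_+$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each $u_{k,j}$ is nondecreasing in $k$ and at most $1/(Q^j-1)\le2Q^{-j}$. Moreover,
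\[
c_\infty-c_k\le\sum_{j\le k}\frac{Q^{j-k}}{Q^j-1}+\sum_{j>k}\frac1{Q^j-1}\le2kQ^{-k}+2Q^{-k}.
\]

(b) The number of arrivals in a geometric time of mean $(1+u)/q$ has generating function $(1-\lambda+\lambda z)/(1+m(1-z))$, where $m=\rho(1-q+u)$. So $A_k$ is distributed as an independent sum of $k+\tau$ Bernoulli variables and $k$ geometric variables on $\{0,1,\dots\}$ with means at most $2$. Adding variances gives the formula for $v_k$, with
\[
\nu_k=\tau\lambda(1-\lambda)+\sum_{j\le k}\rho u_{k,j}\bigl(1+2\rho(1-q)+\rho u_{k,j}\bigr).
\]
The bounds on $\nu_k$ follow from $u_{k,j}\le1$. The moment bounds hold because $A_k$ and $X_k$ are sums of $O(k)$ independent variables with bounded fourth moments.

(c) Convolution preserves log-concavity on the integers \cite{KG}, so the law of $A_k$ is log-concave. Let $\overline F(t)=\Pr\{Z>t\}$. For each integer $n\ge1$, the ratio $\overline F(t+n)/\overline F(t)$ is then nonincreasing in $t$ while it is defined. Take $n=\lceil4\sqrt{v_k}\,\rceil$. Chebyshev's inequality gives $\overline F(-n/2)\ge3/4$ and $\overline F(n/2)\le1/4$. Hence $\overline F(t+n)\le\overline F(t)/3$ for $t\ge0$, and
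\[
E(Z-t)_+^3=3\int_0^\infty s^2\,\overline F(t+s)\,ds\le3n^2\sum_{i\ge0}\frac{(i+1)^2}{3^i}\int_0^n\overline F(t+s)\,ds\le O(k)\,E(Z-t)_+ .\qedhere
\]
\end{proof}

In Lemmas~\ref{le:apriori}--\ref{le:smooth} we assume $M>10$. Then $\rho(1+c/K)>0.9$, and consequently
\[
\lambda\asymp1,\qquad v_k\asymp k,\qquad\beta\asymp1,\qquad\alpha=O(1),\qquad\theta\asymp\eps,\qquad\zeta\asymp1/M .
\]
The comparison multiplies each difference between the chain and the diffusion by a factor of up to $M$. The next lemma shows that these differences are small enough on average.

\begin{lemma}\label{le:apriori}
Each of the following is $O(\bB/M)$:
\[
P_0,\qquad E[Bd_B],\qquad c\,E[1-B/K],\qquad E b_B^2,\qquad \eps\,E[B(1+\eps B);\,S\le K+\eta].
\]
\end{lemma}
\begin{proof}
Put $\Lambda=\bB/M$ and $\Delta=T-S$. We have
\begin{equation}\label{eq:b}
-b_k=k/M-\rho c(1-k/K)+d_k .
\end{equation}
From $ES'=ES$ we get $P_0=-Eb_B$, and hence
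\begin{equation}\label{eq:first}
P_0+\rho c\,E[1-B/K]=\Lambda+Ed_B .
\end{equation}
For $x\ge0$ define
\[
\chi(x)=(T-x)_+1_{S\le x}+(x-T)_+1_{S>x},\qquad L(x)=E\chi(x).
\]
Then $(T-x)_+-(S-x)_+=\Delta1_{S>x}+\chi(x)$. For $x\ge1$ the left side has mean zero, so (\ref{eq:b}) gives
\begin{equation}\label{eq:L}
L(x)=E[-b_B;\,S>x]\le\Lambda_x,\qquad\text{where }\Lambda_x=\Lambda+\sum_{x<k<K}d_kB_k .
\end{equation}
For $x<1$ we have $L(x)\le P_0$.

\emph{Small bulks.} For $1\le j<K$ put $e_j=d_j/\Pr\{A_j>j\}$. We claim that $\sum_{j<K}je_j=O(1)$. For $\F_\infty$ all $d_j$ vanish, so let $Q$ be finite. The generating function in the proof of Lemma~\ref{le:bulk}(b) gives $\Pr\{A_1>1\}\ge\rho^2(1-q)/4$. Thus $e_1=O(1)$.

For $j\ge2$ we have $u_{j,1}\ge1/Q$, so the bulk needs more than $j$ receptions with probability at least $1/(Q+1)$. This event depends only on the coefficients of the received packets. On it, $A_j>j$ provided that the $(j+1)$-th arrival comes no later than the $(j+1)$-th successful slot of the channel. The latter event has probability at least $\rho^{j+1}/2$. To see this, generate the arrivals by keeping each point of a Bernoulli process of rate $q$ with probability $\rho$, and use the symmetry between that process and the channel. By Lemma~\ref{le:bulk}(a),
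\[
e_j\le4(j+1)(Q+1)(Q\rho)^{-j}\le12(j+1)(2\rho)^{-j}.
\]
If $\rho\ge0.55$, the claim follows by summation. Otherwise $\rho(1+c/K)>0.9$ forces $K<2c$, and the sum has $O(1)$ terms, each of which is $O(1)$.

For $j<K$ we have $L(j)\ge B_j\Pr\{A_j>j\}$, so $d_jB_j\le e_j\Lambda_j$ by (\ref{eq:L}). Hence $\Lambda_{j-1}\le(1+e_j)\Lambda_j$. Since $\Lambda_{K-1}=\Lambda$, all $\Lambda_j$ are $O(\Lambda)$. It follows that $E[Bd_B]\le\sum_jje_j\Lambda_j=O(\Lambda)$. Now (\ref{eq:first}) bounds $P_0$ and $cE[1-B/K]$. We also obtain $L(x)=O(\Lambda)$ for all $x\ge0$.

\emph{The squared drift.} Let $b^\circ=\rho c-\eps B=b_B+d_B$. Then $Eb^\circ\le Ed_B$ and $-b^\circ\le B/M$. By (\ref{eq:mom}),
\[
E(b^\circ)^2=\rho c\,Eb^\circ-\eps E[Bb^\circ]\le\rho c\,Ed_B+\eps EB^2/M=O(\Lambda).
\]
As $d_B=O(1)$, also $Eb_B^2=O(\Lambda)$.

\emph{The last quantity.} If $\eps K\ge2\rho c$, then $\eps M\le2$ and (\ref{eq:mom}) suffices. Otherwise $\eps K$, $\eta$ and all $b_k$ with $k\le K$ are $O(1)$. Then Lemma~\ref{le:bulk}(b) gives $|E[\Delta^3\mid S]|\le C_1E[\Delta^2\mid S]$ with $C_1=O(1)$. Let $n=2(K+\eta+C_1)$. Taylor's formula for $x^2/2$ and $x^3/6$ gives
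\[
\int_0^n\chi(x)\,dx\ge\int_0^\infty\Bigl(1-\frac xn\Bigr)\chi(x)\,dx=\Bigl(1-\frac Sn\Bigr)\frac{\Delta^2}2-\frac{\Delta^3}{6n}.
\]
For $S\le K+\eta$, the conditional mean of the right side is at least $v_B/4$. Hence $E[v_B;\,S\le K+\eta]\le4\int_0^nL(x)\,dx=O(K\Lambda)$. Multiply by $\eps$, and use $v_B\asymp B$ and $\eps K=O(1)$.
\end{proof}

Fix a smooth function $g$ with $g(0)=0$ and $|g'|\le1$, and define
\[
F(x)=\int_0^xg(t)\,dt,\qquad f(x)=F(x+\kappa(x))-F(x),\qquad\gamma(x)=\frac{f(x)}{\kappa(x)}=Eg\bigl(x+\Upsilon\kappa(x)\bigr).
\]
Thus $E\gamma(\Sigma)=Eg(\lambda\hD)$. The function $\gamma$ is continuous and $\gamma(0)=0$. Away from $K$ we have $|\gamma'|\le3/2$ and $|f''|\le5$, and therefore $|\gamma''|\le8/\kappa$. Put $\Theta(x)=\eps M$ for $x\le K$, and $\Theta(x)=1$ for $x>K$.

\begin{lemma}\label{le:stein}
There is an $h\in C^2[0,\infty)$ with $h(0)=h'(0)=0$ and
\begin{equation}\label{eq:poisson}
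\beta\kappa h''+(\rho c-\eps\kappa)h'=f-\kappa\,E\gamma(\Sigma).
\end{equation}
It is of class $C^4$ on $(0,K]$ and on $[K,\infty)$, and
\[
h''=O(M),\qquad h'''=O(\Theta),\qquad h''''=O\bigl(\Theta\,(\eps+1/\kappa)\bigr).
\]
\end{lemma}
\begin{proof}
Let $\omega=-p'/p=\theta-\alpha/\kappa$ and $\tg=(\gamma-E\gamma(\Sigma))/\beta$. Define
\[
h'(x)=\frac1{p(x)}\int_0^x\tg\,p=-\frac1{p(x)}\int_x^\infty\tg\,p .
\]
Then $h''=\omega h'+\tg$, which is (\ref{eq:poisson}). Let $x_*=\min(K,(2\alpha+1)/\theta)$, so that $x_*=O(1/\eps)=O(M)$. On $[x_*,\infty)$ we have $\zeta/2\le\omega\le\zeta$. Hence
\begin{equation}\label{eq:decay}
p(x+t)\le p(x)e^{-\zeta t/2}\qquad(x\ge x_*,\ t\ge0).
\end{equation}
It follows that $E\Sigma=O(M)$ and $\tg(x)=O(x+M)$.

For $x\le x_*$ write $h'(x)=xI(x)$, where $I(x)=\int_0^1\tg(xt)\,t^\alpha e^{\theta x(1-t)}dt$. Here $\theta x=O(1)$. Differentiation under the integral gives $I=O(M)$, $I'=O(\eps M)$ and $I''=O(\eps M/x)$. The three bounds follow from $h''=\tg+(\theta x-\alpha)I$, and so does the continuity of $h''$ at $0$.

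For $x>x_*$, (\ref{eq:decay}) gives $h'=O(M(x+M))$. If $x>K$, then $\omega'=\omega''=0$. If $x_*<x\le K$, then $\zeta\ge\theta/2$, so $M=O(x)$ and $h'=O(x^2)$, while $\omega'=O(x^{-2})$ and $\omega''=O(x^{-3})$. In both cases
\[
(ph'')'/p=h'''-\omega h''=\tg'+\omega'h'=O(1).
\]
Integrating $(ph'')'$ from $x$ to $\infty$ and using (\ref{eq:decay}), we get $h''=O(M)$, and then $h'''=O(1)$. Finally,
\[
h''''=\omega h'''+2\omega'h''+\omega''h'+\tg''=O(\eps+1/\kappa).\qedhere
\]
\end{proof}

\begin{lemma}\label{le:queue}
$Ef(S)=\bB\,Eg(\lambda\hD)+O(\bB)$.
\end{lemma}
\begin{proof}
Let $\bT=S+b_B=E[T\mid S]$ and $Z=T-\bT$. Let $J=(T-K)_+$ if $\bT\le K$, and $J=(K-T)_+$ otherwise. We claim that
\begin{equation}\label{eq:taylor}
h(T)=\sum_{i=0}^3h^{(i)}(\bT)\frac{Z^i}{i!}+O\bigl(\Theta(\bT)(\eps+1/B)Z^4\bigr)+O(\eps MJ^3),
\end{equation}
with left derivatives if $\bT=K$. To see this, keep $h''$ on the side of $K$ that contains $\bT$, and continue it along its tangent on the other side. This changes $h''(x)$ by $O(\eps M|x-K|)$ on that other side, so it changes $h(T)$ by $O(\eps MJ^3)$. Apply Taylor's formula with integral remainder to the modified function. For $x$ between $\bT$ and $T$ we have $|T-x|/\kappa(x)\le|Z|/\kappa(\bT)$, since $\kappa$ is nonnegative, concave and nondecreasing. Also $\kappa(\bT)\ge\rho B$. This proves (\ref{eq:taylor}).

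Let $\Theta^*=\eps M$ if $S\le K+\eta$, and $\Theta^*=1$ otherwise. In the second case both $S$ and $\bT$ exceed $K$. Thus $\Theta(\bT)\le\Theta^*$, and
\[
h(\bT)=h(S)+h'(S)b_B+O(Mb_B^2),\qquad h''(\bT)=h''(S)+O(\Theta^*|b_B|).
\]
Take expectations in (\ref{eq:taylor}), using Lemma~\ref{le:bulk}(b) and $b_B=O(1+\eps B)$. We obtain
\[
E[h(T)-h(S)]=E\bigl[b_Bh'(S)+\tfrac12v_Bh''(S)\bigr]+O\bigl(MEb_B^2+E[\Theta^*B(1+\eps B)]+\eps MEJ^3\bigr).
\]
By stationarity the left side equals $-P_0h(1)=O(MP_0)$. This and the first two error terms are $O(\bB)$, by Lemma~\ref{le:apriori} and (\ref{eq:mom}). For the third, stationarity gives
\[
EJ=E(T-K)_+-E(\bT-K)_+=E\bigl[(S-K)_+-(\bT-K)_+\bigr]\le\eta B_K .
\]
By Lemma~\ref{le:bulk}(c) and (\ref{eq:mom}), $\eps MEJ^3=O(\eps MK\eta B_K)=O(\eps K^2B_K)=O(\bB)$. Hence
\[
E\bigl[b_Bh'(S)+\tfrac12v_Bh''(S)\bigr]=O(\bB).
\]
Replacing $b_B$ by $\rho c-\eps B$ costs $O(ME[Bd_B])$, because $h'(S)=O(MS)$ and $d_K=0$. Replacing $v_B$ by $2\beta B$ costs $O(McE[1-B/K]+MEd_B)$, because
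\[
v_k-2\beta k=\nu_K(1-k/K)-(\nu_K-\nu_k).
\]
Both costs are $O(\bB)$ by Lemma~\ref{le:apriori}. The result now follows from (\ref{eq:poisson}).
\end{proof}

It remains to pass from queue lengths to delays. The distributional form of Little's law is not available, since later arrivals may join the bulk of a packet and lengthen its service.

Say that a bulk of size $K$ \emph{closes} when its last packet arrives, and that a smaller bulk closes when its service starts. Let $R$ be the number of slots between the closing and the start of service, so that $R>0$ implies $B=K$. Let $X$ be the service time and $G=R+X$. Let $a_1,a_2,\dots$ be the arrival indicators of the slots after the closing, and let $\Gamma_k$ be the index of the $k$-th arrival among them.

Given the erasures and coefficients, the closing time is a stopping time for the arrivals, and $(B,R,X)$ is determined by the arrivals up to that time. So the $a_t$ are independent Bernoulli variables, independent of $(B,R,X)$. With primes denoting the next bulk,
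\begin{equation}\label{eq:R}
Y=\sum_{t\le R}a_t,\qquad T=\sum_{t\le G}a_t,\qquad R'=(R+X-\Gamma_K)_+ .
\end{equation}
In particular $R$ has all moments, and $\lambda ER=EY$. Put $\tS=B+\lambda R$.

\begin{lemma}\label{le:delay}
$\bB\,Eg(\lambda\D)=Ef(\tS)+O(\bB)$.
\end{lemma}
\begin{proof}
Let $\ell=\min(G,\Gamma_K)$. By Wald's identity, $\lambda E\ell=E\kappa(T)\le\bB$. If $T>0$, the next bulk consists of the arrivals in the slots $t\le\ell$, and their delays are $G-t+X'$. If $T=0$, it consists of one packet with mean delay $x_1=O(1)$. Therefore
\[
\bB\,Eg(\lambda\D)=E\sum_{t\le\ell}a_t\,g\bigl(\lambda(G-t+X')\bigr)+O(1).
\]
The event $\{t\le\ell\}$ does not depend on $a_t$. Changing $a_t$ changes $B'$ by at most one. By Lemma~\ref{le:bulk}(a), it then changes the conditional mean of $g(\lambda(G-t+X'))$ by $O(1)$. So we may replace $a_t$ by $\lambda$, at a total cost of $O(E\ell)$. The resulting Riemann sum is $F(\lambda G+\lambda X')-F(\lambda G')+O(\ell)$, because $G'=G-\ell+X'$.

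By stationarity $EF(\lambda G')=EF(\lambda G)$. Given $G$ and $B'$, the variable $\lambda X'$ has mean $m=B'+b_{B'}$ and variance $O(B')$. Write $\Pi(x,m)=F(x+m)-F(x)$. Since $|F''|\le1$, we obtain
\[
\bB\,Eg(\lambda\D)=E\,\Pi(\lambda G,m)+O(\bB).
\]

Let $Z=\sum_{t\le\ell}(a_t-\lambda)$. Then $E[Z\mid G]=0$ and $EZ^2\le\bB$. Moreover $\lambda G+Z=\kappa(T)+\lambda R'$. This equals $\tS'$, except when $T=0$, in which case it is $0$ and $\tS'=1$. It follows that $m=\rho\kappa(\lambda G)+O(1+|Z|)$, and so
\[
\Pi(\lambda G+Z,m)-\Pi(\lambda G,m)=Z\bigl[g(\lambda G+\rho\kappa(\lambda G))-g(\lambda G)\bigr]+O(1+Z^2).
\]
The right side has mean $O(\bB)$. Thus $\bB\,Eg(\lambda\D)=E\,\Pi(\tS,B+b_B)+O(\bB)$.

Finally, $\Pi(\tS,B+b_B)=f(\tS)+O(|b_B|\tS)$. By (\ref{eq:mom}),
\[
E[|b_B|\tS]=E[|b_B|B]+\eta EY=O(\bB).\qedhere
\]
\end{proof}

The variables $S$ and $\tS$ differ by binomial noise of size $\sqrt R$, which is unbounded near saturation. A second use of stationarity shows that its effect on the mean of $f$ cancels.

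\begin{lemma}\label{le:smooth}
$Ef(S)=Ef(\tS)+O(\bB)$.
\end{lemma}
\begin{proof}
Let $\phi(y)=f(K+y)$ for $y\ge0$, so that $|\phi'|\le K$ and $|\phi''|\le2$. Let $Y_n=a_1+\dots+a_n$. Put $\psi(n)=E\phi(Y_n)-\phi(\lambda n)$ for $n\ge0$, and $\psi(n)=0$ for $n<0$. By (\ref{eq:R}), we must show that $E\psi(R)=O(\bB)$.

Taylor's formula gives $|\psi(n)|\le\lambda n$ for $n\ge0$. If $\eta\ge1$, then (\ref{eq:mom}) finishes the proof. So let $\eta<1$. Then $\eps K$ and all $b_k$ with $k\le K$ are $O(1)$.

Let $\nabla$ denote the forward difference. Since $\nabla^iE\phi(Y_n)=\lambda^iE[(\nabla^i\phi)(Y_n)]$ and $|\psi(1)|\le1$, we have $\nabla\psi=O(K)$ and $\nabla^2\psi=O(1)$ on all of $\mathbb Z$. Define $w$ on $\mathbb Z$ by $\nabla^2w=\psi$ and $w(n)=0$ for $n\le0$. Let $\phi_1$ be an antiderivative of $\phi$. Then
\[
\nabla\bigl(E\phi_1(Y_n)-\phi_1(\lambda n)\bigr)=\lambda\psi(n)+O(K)\qquad(n\ge0).
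\]
Summing over $n$, and using $|\phi_1''|\le K$, we find
\[
\lambda\nabla w(n)=E\phi_1(Y_n)-\phi_1(\lambda n)+O(Kn)=O(Kn).
\]

Let $\delta=X-\Gamma_K$. By (\ref{eq:R}), $w(R')=w(R+\delta)$. Since $\nabla^4w=O(1)$, Newton's formula, which holds for integers $\delta$ of either sign, gives
\[
w(R')-w(R)=\delta\,\nabla w(R)+\tbinom\delta2\psi(R)+\tbinom\delta3\nabla\psi(R)+O(\delta^4).
\]
If $R>0$, then $\delta$ has the law of $X_K-\Gamma_K$, whatever the value of $R$. Its mean is $-\eta/\lambda$, and its variance is $\asymp K$. Its third and fourth central moments are $O(K)$ and $O(K^2)$. So the conditional mean of the right side is
\[
s\,\psi(R)+O(\eta KR+K^2),\qquad\text{where } s=E\tbinom{X_K-\Gamma_K}2\asymp K .
\]
If $R=0$ and $B=k$, then $\psi(R)=w(R)=0$ and $w(R')=O(\delta_+^4)$. Here $\delta\le X_k-\Gamma_k$, which has mean $b_k/\lambda=O(1)$ and fourth moment $O(k^2)$.

Since $Ew(R')=Ew(R)$, the two cases together give $s\,E\psi(R)=O(\eta K\,ER+K\bB)$. By (\ref{eq:mom}) this is $O(K\bB)$.
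\end{proof}

\begin{theorem}\label{th:main}
Let $0<q<1$ and $\tau\ge0$. There is a constant $C=C(q,\tau)$ with the following property. For every field, finite or infinite, either coding rule, every $K\ge1$ and every $0<\lambda<\mu$, the variable $\hD$ of (\ref{eq:p}) and (\ref{eq:hD}) satisfies
\[
\bigl|Eg(\D)-Eg(\hD)\bigr|\le C\qquad\text{for all $1$-Lipschitz functions } g .
\]
Equivalently, $\D$ and $\hD$ can be coupled so that $E|\D-\hD|\le C$.
\end{theorem}
\begin{proof}
If $M\le10$, the difference is at most $E\D+E\hD$. This is $O(1)$ by Lemma~\ref{le:mean} and (\ref{eq:EhD}), since $\beta+\rho c=O(\lambda)$ by Lemma~\ref{le:bulk}(b).

If $M>10$, then Lemmas~\ref{le:delay}, \ref{le:smooth} and~\ref{le:queue} give $Eg(\lambda\D)=Eg(\lambda\hD)+O(1)$ for smooth $1$-Lipschitz $g$. Every $1$-Lipschitz function is a uniform limit of smooth ones. As $\lambda\asymp1$, the theorem follows by rescaling. The coupling statement is the Kantorovich--Rubinstein duality.
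\end{proof}

For $y>\alpha$ define
\[
\Phi_\alpha(y)=1+(y-\alpha)\int_0^1t^\alpha e^{y(1-t)}\,dt,\qquad
\Psi_\alpha(y)=\frac32(1+\alpha)+\frac{3\alpha-y}{2(y-\alpha)\Phi_\alpha(y)} .
\]

\begin{corollary}\label{co:mean}
Under the assumptions of Theorem~\ref{th:main},
\[
D_{RLC}=\frac{\Psi_\alpha(\theta K)}{\lambda\theta}+O(1),\qquad
\sup_t\bigl|\Pr\{\D>t\}-\Pr\{\hD>t\}\bigr|=O\bigl(\sqrt{1-\lambda/\mu}\,\bigr).
\]
\end{corollary}
\begin{proof}
By (\ref{eq:p}), $\pi=1/\Phi_\alpha(\theta K)$. So the first claim follows from (\ref{eq:EhD}) and the choice $g(x)=x$.

Since $p'/p\ge-\zeta$, we have $p\le\zeta$. The map $x\mapsto x+\Upsilon\kappa(x)$ has slope at least one, and $\beta\ge\lambda(1-q)/2$. Hence $\hD$ has a density bounded by $\lambda\zeta=O(1/M)$. If one of two laws has a density bounded by $m$ and their Wasserstein distance is $d$, then their distribution functions differ by at most $\sqrt{2md}$ \cite[Proposition~1.2]{Ross}. This gives the second claim.
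\end{proof}

Because the error is uniform in $K$, we can also optimize over $K$. We leave out $K=1$, which involves no coding.

\begin{corollary}\label{co:opt}
Fix $q$, $\tau$, the field and the coding rule, and suppose that the field is finite or that $\tau>0$. Let $a=c_\infty/(1-q)$. Then $\Psi_a$ has a unique minimizer $y^*$ on $(a,\infty)$, and $y^*>3a$. As $\lambda\uparrow q$,
\[
\inf_{K\ge2}D_{RLC}=\Psi_a(y^*)\,D_{RE}+O(1),
\]
where the infimum is over stable $K$ and $D_{RE}$ is given by (\ref{eq:RE}). The choice $K=\lceil(1-q)y^*/\eps\rceil$ attains the infimum up to $O(1)$. These two constants may depend on the field. Moreover, $\Psi_a(y^*)=1+\sqrt{2a}+O(a)$ as $a\to0$.
\end{corollary}
\begin{proof}
Integration by parts gives
\[
\Phi_a(y)=a\int_0^1t^{a-1}(1-t)e^{y(1-t)}dt .
\]
So $\Phi_a$ is log-convex, $\Phi_a(0)=1/(1+a)$, and $2/(a+2)\le\Phi_a'/\Phi_a\le1$ for $y\ge0$. On $(a,3a]$ we have $\Psi_a\ge\frac32(1+a)$. On $(3a,\infty)$, the function
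\[
\log\Bigl(\tfrac32(1+a)-\Psi_a(y)\Bigr)=\log\frac{y-3a}{2(y-a)}-\log\Phi_a(y)
\]
has a negative second derivative and tends to $-\infty$ at both ends. Hence the minimizer $y^*$ is unique, and
\begin{equation}\label{eq:ystar}
(y^*-a)(y^*-3a)=2a\,\Phi_a(y^*)/\Phi_a'(y^*).
\end{equation}
By the implicit function theorem, the minimum value is a smooth function of $a>0$.

A stable $K\ge2$ satisfies $K>\rho c_2/\eps$, and $c_2>0$. By Lemma~\ref{le:bulk}, uniformly over such $K$,
\[
c=c_\infty+O(\eps),\qquad\beta=1-q+O(\eps),\qquad\alpha=a+O(\eps),\qquad\frac1{\lambda\theta}=D_{RE}+O(1).
\]
Thus $\Psi_\alpha(\theta K)\ge\Psi_a(y^*)-O(\eps)$ for all of them. The stated choice of $K$ has $\theta K=y^*+O(\eps)$. It is therefore stable for small $\eps$, and $\Psi_\alpha(\theta K)=\Psi_a(y^*)+O(\eps)$. Now apply Corollary~\ref{co:mean}.

As $a\to0$, equation (\ref{eq:ystar}) gives $y^*=\sqrt{2a}+O(a)$. Both $(y^*-3a)/(y^*-a)$ and $1/\Phi_a(y^*)$ are then $1-\sqrt{2a}+O(a)$, which gives the last claim.
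\end{proof}

\subsubsection*{Observations}
The values below come from the formulas, at the two channel parameters simulated in \cite{RBY}.
\begin{itemize}
\item The interval in Theorem~\ref{th:inf} is shorter than $1/2$ slot for $q=0.5$, and shorter than $1/18$ slot for $q=0.9$, for all $K$ and $\lambda$.
\item For $\F_{16}$ and $\tau=0$, the factor $\Psi_a(y^*)$ is about $1.56$ for $q=0.5$ and about $2.53$ for $q=0.9$.
\end{itemize}

\section{Consequences/Implications}\label{sec:end}
With an infinite field and instantaneous feedback, each increase of $K$ increases the mean delay, but the total increase stays below one half of the retransmission delay. With a finite field or an acknowledgement delay, the picture near capacity is different. The bulk limit should then grow like $1/(1-\lambda/q)$, and both smaller and larger multiples of this quantity than the one in Corollary~\ref{co:opt} give a larger delay.

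The simulations in \cite{RBY} show that $\F_{16}$ behaves much like $\F_\infty$ for $K=4$. This does not persist as $\lambda\to q$, even when $K$ is tuned to the load. For $\tau=0$, the limiting relative excess over the retransmission delay is asymptotic to $\sqrt{2/(Q(1-q))}$ for large $Q$, although the overhead per bulk is only of order $1/Q$.

The following questions remain open:
\begin{itemize}
\item a useful numerical value of $C(q,\tau)$, and its growth as $q\to1$ or $\tau\to\infty$;
\item the delay when several bulks may await acknowledgement at once, or when acknowledgements can be lost;
\item a uniform estimate for multicast.
\end{itemize}

\end{document}
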